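# An asymptotically sharp step size ratio for inertial extragradient algorithms for monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inertial subgradient extragradient algorithm of Zeghad and Daili, the second step size is $\mu$ times the first. Convergence is known for pseudomonotone bifunctions when $\mu<2/(1+\zeta)$, where $\zeta\in(0,1)$ controls the step size. We ask whether monotonicity enlarges this range. With their adaptive step size it does not, even in the plane. With a constant step size it does. We prove that a variant which evaluates the bifunction only at feasible points converges strongly to the minimum-norm solution for $\mu\le 2-\zeta-o(\zeta)$ as $\zeta\to0$. Conversely, for every $\zeta\in(0,1)$ and $\mu\in(2-\zeta,2)$, both algorithms can cycle on a strongly monotone problem. Hence, for small $\zeta$, the threshold for monotone bifunctions lies strictly between $2/(1+\zeta)$ and the threshold $2/(1+\zeta^2)$ for monotone variational inequalities.

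*Keywords:* Equilibrium problem, extragradient method, step size ratio, strong convergence, periodic orbit.

*AMS Subject Classification 2010:* 90C33, 47J25, 65K15.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $B$ be a real bifunction. We study the equilibrium problem [1]
$$\text{find } v\in\mathscr S \text{ such that } B(v,t)\ge0\quad\forall t\in\mathscr S, \tag{1}$$
whose solution set is denoted by $EQ(B,\mathscr S)$. The extragradient method for (1) takes two proximal steps with the same step size [10]. Building on [8, 9], Zeghad and Daili [13] multiplied the second step size by a parameter $\mu$. Their scheme, called **Algorithm 1** here, is
$$\begin{cases}
s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big),\\
t_m=\arg\min_{t\in\mathscr S}\big(\rho_mB(s_m,t)+\tfrac12\|t-s_m\|^2\big),\\
v_{m+1}=\arg\min_{t\in\mathscr T_m}\big(\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\big).
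\end{cases}$$
The inertial factors are bounded, nonnegative, and satisfy $\gamma_m\|v_m-v_{m-1}\|\le\varepsilon_m$. The half-space $\mathscr T_m\supset\mathscr S$ comes from the optimality condition for $t_m$, and equals $\mathscr H$ when $\mathscr S=\mathscr H$. The step size is updated by
$$\rho_{m+1}=\min\Big\{\frac{\zeta(\|s_m-t_m\|^2+\|v_{m+1}-t_m\|^2)}{2M},\ \omega_m\rho_m+\sigma_m\Big\}, \tag{2}$$
where $M=B(s_m,v_{m+1})-B(s_m,t_m)-B(t_m,v_{m+1})$, the fraction is omitted if $M\le0$, and $\omega_m-1$ and $\sigma_m$ are nonnegative and summable.

For pseudomonotone bifunctions of Lipschitz type, strong convergence is obtained in [13] when $0<\mu<2/(1+\zeta)$. We know of no larger range for bifunctions, even monotone ones. For operators, unequal step sizes have also been studied with the emphasis on a shorter second step [3, 4].

This paper asks how much of the interval between $2/(1+\zeta)$ and $2$ becomes available when $B$ is monotone. The answer has three parts. In the last two, the step size $\rho$ is constant and $2\rho L\le\zeta$, where $L$ is the Lipschitz-type constant.

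1. Under rule (2), Algorithm 1 can diverge on a monotone problem for every $\mu>2/(1+\zeta)$ (Proposition 2).
2. For each $\xi\in(0,1)$ and all sufficiently small $\zeta$, a feasible variant, Algorithm 2, converges on monotone problems for $\mu\le2-(1+\xi)\zeta$ (Theorem 1). For $\mu$ near $2$, this asymptotically doubles the admissible step size.
3. For every $\zeta\in(0,1)$ and $2-\zeta<\mu<2$, both algorithms can cycle on a strongly monotone problem (Theorem 2).

For monotone variational inequalities, the threshold of Algorithm 2 is $2/(1+\zeta^2)$, which exceeds $2-\zeta$. The obstruction in part 3 is therefore specific to bifunctions.

The proof in [13] shows that each extragradient step eventually decreases the distance to a solution. We instead prove a descent inequality summed over the whole trajectory, in the spirit of integral quadratic constraints [6]. We then turn it into a Lyapunov function by Willems' storage construction [11].

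Section 2 collects the tools, and Section 3 proves convergence. Section 4 treats variational inequalities. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Basic definitions and lemmas

For a convex lower semicontinuous $h:\mathscr S\to\mathbb R$, let $J_h(s)$ be the minimizer of $h+\frac12\|\cdot-s\|^2$ over $\mathscr S$. The point $p=J_h(s)$ satisfies
$$h(y)\ge h(p)+\langle s-p,y-p\rangle\quad\forall y\in\mathscr S. \tag{3}$$

**Lemma 1** ([7])**.** *Let $V_m\ge0$ and $V_m\le(1-\tau_m)V_{m-1}+\tau_mR_m$, where $\tau_m\in(0,1)$ and $\sum\tau_m=\infty$. Suppose that $\limsup_iR_{m_i}\le0$ along every subsequence with $\liminf_i(V_{m_i}-V_{m_i-1})\ge0$. Then $V_m\to0$.*

On $\ell^2(\mathbb Z;\mathscr H)$ write $[x,y]=\sum_k\langle x_k,y_k\rangle$ and $|x|=[x,x]^{1/2}$. Let $(Zx)_k=x_{k+1}$ and $\Delta_i=Z^i-1$. For a real Laurent polynomial $P(Z)$, the adjoint is $P^*=P(Z^{-1})$, and $|P|_1$ denotes the sum of the absolute values of the coefficients. The next lemma lists standard facts. Part (ii) is the step behind Marchaud's inequality [2].

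**Lemma 2.** *Let $\Delta_1v\in\ell^2$. Put $\bar v=\frac12(1+Z)v$, $g=\frac12(1-Z)v$ and $\Gamma(n)=\max_{1\le i\le n}|\Delta_i^2v|$. Then:*

(i) *$|\Delta_i\Delta_jv|^2\le|\Delta_i^2v|\,|\Delta_j^2v|$, and $\Gamma(2n)\le4\Gamma(n)$.*

(ii) *$|\Delta_i^2v|\le\frac14|\Delta_{2i}^2v|+|\Delta_i^3v|$.*

(iii) *If $P=P^*$, $P(1)=0$ and $P$ has degree at most $n$, then $[g,P\bar v]=0$ and $|Pv|\le|P|_1\Gamma(n)$.*

*Proof.* (i) Apply the Cauchy–Schwarz inequality to $|\Delta_i\Delta_jv|^2=[\Delta_i^*\Delta_iv,\Delta_j^*\Delta_jv]$. For the second claim, expand the square of $\Delta_{i+j}=Z^j\Delta_i+\Delta_j$.

(ii) Use the identity $\Delta_{2i}^2=4\Delta_i^2+(3+Z^i)\Delta_i^3$.

(iii) We have $P=-\sum_{i=1}^nP_i\Delta_i^*\Delta_i$, and $4[\Delta_ig,\Delta_i\bar v]=|\Delta_iv|^2-|Z\Delta_iv|^2=0$. □

## 3 Algorithm and convergence analysis

We use the following conditions.

- $(A_1)$ $B(x,y)+B(y,x)\le0$ for $x,y\in\mathscr S$.
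- $(A_2)$ $B(x,z)\le B(x,y)+B(y,z)+L(\|x-y\|^2+\|y-z\|^2)$ for $x,y,z\in\mathscr S$ (see [5]).
- $(A_3)$ $B(x,\cdot)$ is convex and lower semicontinuous on $\mathscr S$ for each $x\in\mathscr S$.
- $(A_4)$ $B(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathscr S$ for each $y\in\mathscr S$.
- $(A_5)$ $\delta_m\in(0,1)$, $\delta_m\to0$, $\sum\delta_m=\infty$ and $\varepsilon_m/\delta_m\to0$.

Throughout this section, $(A_1)$–$(A_4)$ hold and $EQ(B,\mathscr S)\ne\emptyset$. Then $B(x,x)=0$, and the solution set is closed and convex [1, 10].

> **Algorithm 2.** Choose $v_0,v_1\in\mathscr S$, $\mu>0$ and $\rho>0$ with $2\rho L\le\zeta<1$.
>
> **Step 1.** Take $\gamma_m\ge0$ with $\gamma_m\|v_m-v_{m-1}\|\le\varepsilon_m$, and set $s_m=(1-\delta_m)(v_m+\gamma_m(v_m-v_{m-1}))$.
>
> **Step 2.** Set $t_m=J_{\rho B(v_m,\cdot)}(s_m)$.
>
> **Step 3.** Set $v_{m+1}=J_{\mu\rho B(t_m,\cdot)}(s_m)$.

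**Remark 1.** Both minimizations are over $\mathscr S$. Step 2 evaluates $B$ at $v_m$ rather than $s_m$, as in the anchored method of Yoon and Ryu [12]. Rule (2) gives a constant step size when $\omega_m=1$, $\sigma_m=0$, $2\rho_1L\le\zeta$ and $\mathscr S=\mathscr H$. If also $\delta_m=\gamma_m=0$, the two algorithms coincide.

Replacing $B$ by $\rho B$, we may assume that $\rho=1$ and $L=\zeta/2$.

The proof needs more general trajectories than those of the algorithm. A *chain* starts from $v_0\in\mathscr S$, uses arbitrary $e_k\in\mathscr H$ and $\mu_k\in(0,2]$, and is given by
$$s_k=v_k+e_k,\qquad t_k=J_{B(v_k,\cdot)}(s_k),\qquad v_{k+1}=J_{\mu_kB(t_k,\cdot)}(s_k).$$
For a chain, define the vectors
$$a_k=s_k-t_k,\qquad b_k=(s_k-v_{k+1})/\mu_k,\qquad w_k=b_k-a_k,$$
$$c_k=v_{k+1}-t_k=a_k-\mu_kb_k,\qquad d_k=v_k-t_k=a_k-e_k.$$
Define also
$$q_k=\|d_k\|^2+\|e_k\|^2,\qquad \eta_k=\langle b_k,c_k\rangle-B(t_k,v_{k+1}),\qquad \ell_k(y)=\langle b_k,y-t_k\rangle-\eta_k,$$
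$$M_k=B(v_k,v_{k+1})-B(v_k,t_k)-B(t_k,v_{k+1})\le\tfrac\zeta2(\|d_k\|^2+\|c_k\|^2),$$
and
$$X_k=2\mu_k\eta_k-\|a_k\|^2+\|c_k\|^2=2\mu_k(\eta_k+\langle w_k,b_k\rangle)-\mu_k(2-\mu_k)\|b_k\|^2. \tag{4}$$

The following lemma is essentially the one-step analysis of [13, Lemma 5].

**Lemma 3.** *Every chain has the following properties.*

(i) *$\eta_k\ge0$, and for $y\in\mathscr S$,*
$$B(v_k,y)\ge B(v_k,t_k)+\langle a_k,y-t_k\rangle,\qquad \ell_k(y)\le B(t_k,y)\le-B(y,t_k).$$

(ii) *$\eta_k\le\langle w_k,c_k\rangle+M_k$, and $\|a_k\|^2+\|b_k\|^2+\|c_k\|^2+\eta_k+|X_k|\le Cq_k$. The constant $C$ depends only on $\mu_k$ and $\zeta$. It is absolute for $\zeta\le\frac14$ and $\mu_k\ge\frac32$.*

(iii) *For every solution $r$, we have $\|v_{k+1}-r\|^2\le\|s_k-r\|^2+X_k$. Moreover,*
$$X_k\le-\|a_k\|^2-\|c_k\|^2-2(\mu_k-1)\langle a_k,c_k\rangle+2\mu_kM_k. \tag{5}$$

(iv) *If $\mu_k<2/(1+\zeta)$, there are $\lambda,K>0$, depending only on $\mu_k$ and $\zeta$, such that*
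$$X_k\le-\lambda q_k+K\|e_k\|^2. \tag{6}$$

*Proof.* We omit the index $k$.

(i) The inequalities follow from (3) and $(A_1)$. Taking $y=t$ gives $\eta\ge0$.

(ii) Taking $y=v_{k+1}$ in (i) gives $M\ge\langle a-b,c\rangle+\eta$. Since $\mu w=-(\mu-1)a-c$, this reads
$$\mu\eta+(\mu-1)\langle a,c\rangle+\|c\|^2\le\mu M\le\zeta(\|d\|^2+\|c\|^2). \tag{7}$$
This bounds $\|c\|^2$ by $Cq$, and the other bounds follow.

(iii) From $\ell(r)\le-B(r,t)\le0$ we get $\langle b,t-r\rangle\ge-\eta$. Expanding $\|s-r-\mu b\|^2$ proves the first claim. Inequality (5) follows from (4) and (7).

(iv) By (5),
$$X\le-(1-|\mu-1|)(\|a\|^2+\|c\|^2)+\mu\zeta(\|d\|^2+\|c\|^2).$$
Now use $1-|\mu-1|>\mu\zeta$, the relation $a=d+e$, and Young's inequality. □

The next lemma is the main step. It says that (6) survives after summation, well beyond $2/(1+\zeta)$.

**Lemma 4.** *For each $\xi\in(0,1)$ there is $\zeta_0\in(0,\frac14]$ with the following property. If $\zeta\le\zeta_0$, there is $K=K(\zeta,\xi)$ such that every chain with*
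$$2-2\zeta\le\mu_k\le2-(1+\xi)\zeta\ \text{ for all }k,\qquad Q:=\sum_{k\ge0}q_k<\infty \tag{8}$$
*satisfies*
$$\sum_{k\ge0}X_k+\xi\zeta Q\le KE,\qquad\text{where } E:=q_0+\sum_{k\ge1}\|e_k\|^2.$$

*Proof.* The letter $C$ denotes absolute constants. Let $\vartheta=\vartheta(\zeta)>0$ be small. If $\vartheta Q\le E$, the claim follows from Lemma 3(ii) with $K=C/\vartheta$. Otherwise, rescale the points by $Q^{-1/2}$ and the values of $B$ by $Q^{-1}$. We then have $Q=1$ and $E<\vartheta$, and it suffices to show that $\sum X_k\le-\xi\zeta$.

For $k\ge1$, Lemma 3(i) and $(A_2)$ at $(t_{k-1},v_k,t_k)$ give
$$\langle a_k,d_k\rangle\le-B(v_k,t_k)\le\langle b_{k-1},d_k\rangle+\tfrac\zeta2(\|c_{k-1}\|^2+\|d_k\|^2). \tag{9}$$
Hence $q_k\le C(q_{k-1}+\|e_k\|^2)$, and so $q_k\le C^{k+1}E$.

For $k<0$, put $v_k=t_k=v_0$ and let $a_k,b_k,c_k,d_k,e_k,w_k,\eta_k,q_k,\ell_k$ vanish. Each inequality summed below involves only indices within distance $2/\zeta$ of $k$. It is quadratic in these vectors and in differences of points, and linear in the numbers $\eta_i$. It is therefore trivial for $k<-2/\zeta$, and the indices $|k|\le2/\zeta$ contribute at most $C(\zeta)E$. We choose $\vartheta$ so that this contribution and $|e|$ are both at most $\zeta^2$. We may then sum over all $k\in\mathbb Z$ with an error of at most $\zeta^2$.

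**Step 1: consecutive steps are close.** Since $c_k=-w_k-b_k+(2-\mu_k)b_k$, Lemma 3(ii) gives
$$\sum\eta_k+\tfrac32|w|^2+\tfrac12(|b|^2-|a|^2)\le C\zeta.$$
Comparing the outer members of (9) gives
$$\tfrac12|a-Z^{-1}b|^2+\tfrac12(|a|^2-|b|^2)\le C\zeta.$$
Add these two inequalities. With $g$ and $\bar v$ as in Lemma 2, we have $g_k=(\mu_kb_k-e_k)/2$ and $t-\bar v=g-d$. Therefore
$$\sum\eta_k+|b-g|\le C\zeta,\qquad |w|+|d-Z^{-1}b|+|\Delta_1b|+|t-\bar v|\le C\sqrt\zeta. \tag{10}$$
Put $\Omega(n)=\sqrt\zeta+\Gamma(n)$. Since $|\Delta_1^2v|=2|\Delta_1g|\le C\sqrt\zeta$, Lemma 2(i) gives
$$|\Delta_ig|^2+|\Delta_ib|^2\le C\sqrt\zeta\,\Omega(n)\qquad(1\le i\le4n). \tag{11}$$

**Step 2: the trajectory is almost straight.** We show that, for each fixed $j$ and all $\zeta$ small enough in terms of $j$,
$$\Omega(j)\le C\sqrt\zeta\,j^{2/3}. \tag{12}$$
Fix $n\le1/\zeta$ and write $\Omega=\Omega(n)$. Let
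$$D=\Delta_n^*\Delta_n,\qquad G=(1-Z^{-n})(1+Z)(1+Z+\dots+Z^{n-1}).$$
Then $G(1-Z)=D(1+Z)$, so $G^*=-G$ and $Gg=D\bar v$. Also $|G|_1\le4n$.

The polynomial $R=-DG/(16n)$ satisfies $R^*=-R$ and $|R|_1\le1$. Hence both
$$\alpha=1-\tfrac12D\qquad\text{and}\qquad\beta=R+\sum_i|R_i|Z^i+(1-|R|_1)$$
have nonnegative coefficients summing to one. In particular, $x=\alpha t$ and $y=\beta t$ are sequences in $\mathscr S$. Convexity and Lemma 3(i) give
$$B(t_k,y_k)\ge\ell_k(y_k),\qquad B(t_k,x_k)\le-\sum_i\alpha_i\ell_{k+i}(t_k),\qquad B(x_k,y_k)\le-\sum_i\beta_i\ell_{k+i}(x_k).$$
Insert these into $(A_2)$ at $(t_k,x_k,y_k)$ and sum over $k$. With $P=\beta+\alpha+\beta^*\alpha-3$, we obtain
$$[b,Pt]\le3\sum\eta_k+\tfrac\zeta2(|t-x|^2+|x-y|^2)+\zeta^2. \tag{13}$$

The antisymmetric part of $P$ is $(1-\alpha)R=-D^2G/(32n)$. By Lemma 2(iii),
$$[g,P\bar v]=\frac{[Gg,D^2\bar v]}{32n}=\frac{|\Delta_n^3\bar v|^2}{32n}.$$
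Each of $P$, $\alpha-1$ and $\beta-1$ has the form $P'+DP''$, where $P'$ is symmetric of degree at most $3n$, $P'(1)=0$ and $|P'|_1+|P''|_1\le C$. Lemma 2 and (10) thus give $|Pt|+|t-x|+|t-y|\le C\Omega$. Since $P(1)=0$, (11) gives $|P^*g|\le C\zeta^{1/4}\Omega^{1/2}$. Consequently,
$$\big|[b,Pt]-[g,P\bar v]\big|\le|P^*g|\,|t-\bar v|+|b-g|\,|Pt|\le C(\zeta^{3/4}\Omega^{1/2}+\zeta\Omega). \tag{14}$$
Using $\Omega\ge\sqrt\zeta$, we deduce from (13) and (14) that
$$|\Delta_n^3\bar v|^2\le Cn(\zeta\Omega^2+\zeta^{3/4}\Omega^{1/2}).$$

Now $v=\bar v+g$. By (11) and Young's inequality, there is an absolute $c_*\in(0,1]$ such that
$$|\Delta_n^3v|\le\tfrac14\Omega(n)+C\sqrt\zeta\,n^{2/3}\qquad(n\le c_*/\zeta).$$
Applying this bound and Lemma 2(ii) to each $i\le n$, and rearranging, we find
$$\Omega(n)\le\tfrac13\Omega(2n)+C\sqrt\zeta\,n^{2/3}\qquad(n\le c_*/\zeta).$$
Iterate over $n=j,2j,4j,\dots$ until $n>c_*/\zeta$, and then use the trivial bound $\Omega(n)\le Cn$. This yields
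$$\Omega(j)\le C\sqrt\zeta\,j^{2/3}+Cj(j\zeta)^{\log_2(3/2)}.$$
Since $\log_2(3/2)>\frac12$, (12) follows.

**Step 3: comparison with later and earlier iterates.** Let $f=-\Delta_jt/(2j)$ and $T=[\Delta_jb,\Delta_jt]$. Estimate (14) also applies to $P=\Delta_j^*\Delta_j$, for which $[g,P\bar v]=0$. Together with (10)–(12), it gives
$$|T|+|\Delta_{j+1}b|^2\le C\zeta j^{2/3},\qquad |Z^{-j}f-f|\le C\sqrt\zeta\,j^{-1/3}. \tag{15}$$
Up to an error of norm $C\sqrt\zeta$, the sequence $f$ is an average of $g,Zg,\dots,Z^jg$. Also $|b+c|\le C\sqrt\zeta$. Hence $|c+Z^{-j}f|\le Cj\sqrt\zeta$.

First compare with a later iterate. By Lemma 3(i),
$$B(v_k,t_k)+\langle a_k,t_{k+j}-t_k\rangle\le B(v_k,t_{k+j})\le-\ell_{k+j}(v_k).$$
Eliminate $B(v_k,t_k)$ by (9) and sum over $k$ to get
$$2j[w,f]\le T+[(Z^{-1}-Z^j)b,d]+C\zeta.$$
By (10), the middle term is at most $\frac12|\Delta_{j+1}b|^2+C\sqrt\zeta\,|\Delta_{j+1}b|$. Thus (15) gives $[w,f]\le C\zeta j^{-1/3}$, and then
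$$[w,Z^{-j}f]\le C\zeta j^{-1/3}. \tag{16}$$

Next compare with an earlier iterate. Put $\theta=1/(2j+1)$ and $z_k=(1-\theta)v_{k+1}+\theta t_{k-j}$, so that $z_k-t_k=(1-\theta)(c_k+f_{k-j})$. By $(A_2)$ at $(v_k,t_k,z_k)$, convexity and Lemma 3(i),
$$\langle a_k,z_k-t_k\rangle-\tfrac\zeta2(\|d_k\|^2+\|z_k-t_k\|^2)\le B(t_k,z_k)\le(1-\theta)\ell_k(v_{k+1})-\theta\ell_{k-j}(t_k).$$
Sum the outer members, divide by $1-\theta$, and use $|d|\le1$ and (10). This gives
$$\sum\eta_k\le[w,c+Z^{-j}f]+\frac T{2j}+\frac\zeta2+\frac{C\zeta}j+Cj^2\zeta^2.$$
Since $b_k+c_k=-w_k+(2-\mu_k)b_k$, we have $[w,b+c]\le C\zeta^{3/2}$. With (15) and (16), it follows that
$$\sum\eta_k+[w,b]\le\frac\zeta2+C\big(\zeta j^{-1/3}+\zeta^{3/2}+j^2\zeta^2\big).$$
Finally, $|b|^2\ge1-C\sqrt\zeta$. Hence (4), (8) and (10) give
$$\sum X_k\le2\zeta-2(1+\xi)\zeta+C\zeta\big(j^{-1/3}+\sqrt\zeta+j^2\zeta\big).$$
Choose $j$ large in terms of $\xi$, and then $\zeta_0$ small. The right side is then at most $-\xi\zeta$. □

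We now regard a run of Algorithm 2 with $\mu\le2$ as a chain with $e_m=s_m-v_m$. Let $r$ be the minimum-norm solution.

**Lemma 5.** *Assume $(A_5)$. Suppose that there are numbers $V_m$ and constants $\lambda,K>0$ such that*
$$\lambda\|s_m-r\|^2\le V_m\le K(\|s_m-r\|^2+\|e_m\|^2), \tag{17}$$
$$V_m\le V_{m-1}-\lambda q_{m-1}+\|s_m-r\|^2-\|v_m-r\|^2+K\|e_m\|^2. \tag{18}$$
*Then $v_m\to r$ in norm. If (6) holds along the run, one can take $V_m=\|s_m-r\|^2+K\|e_m\|^2$.*

*Proof.* The last assertion follows from Lemma 3(iii), after adjusting the constants.

Put $\delta_m'=\delta_m/(1-\delta_m)$. Then $e_m=\gamma_m(v_m-v_{m-1})-\delta_m's_m$, and $\|s_m-r\|^2-\|v_m-r\|^2\le2\langle e_m,s_m-r\rangle$. By $(A_5)$ and (18), for large $m$,
$$V_m\le V_{m-1}-\lambda q_{m-1}+\delta_m'\big(-\|s_m-r\|^2+2\langle r,r-s_m\rangle+o(1)\big). \tag{19}$$
By (17), also $V_m\le2K\|s_m-r\|^2+o(1)$.

If $m$ is large and $\|s_m-r\|>2\|r\|+1$, then (19) gives $V_m\le V_{m-1}$. Otherwise $V_m$ is bounded by a constant. Hence $V_m$ and $s_m$ are bounded, and $e_m\to0$. With $\tau_m=\delta_m'/(2K+\delta_m')$, (19) gives
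$$V_m\le(1-\tau_m)V_{m-1}+\tau_m\big(4K\langle r,r-s_m\rangle+o(1)\big).$$

Consider a subsequence along which $\liminf(V_m-V_{m-1})\ge0$. Along it, $q_{m-1}\to0$ by (19). Lemma 3 then gives $s_m-t_{m-1}\to0$ and $B(t_{m-1},y)\ge\ell_{m-1}(y)\to0$ for each $y\in\mathscr S$. By $(A_4)$, every weak cluster point of this subsequence of $\{s_m\}$ solves (1). Hence $\limsup\langle r,r-s_m\rangle\le0$ along it. Lemma 1 gives $V_m\to0$, and so $v_m\to r$. □

**Theorem 1.** *Let $\xi\in(0,1)$, and let $\zeta_0=\zeta_0(\xi)$ be as in Lemma 4. Assume $(A_1)$–$(A_4)$, $EQ(B,\mathscr S)\ne\emptyset$, and*
$$2\rho L\le\zeta\le\zeta_0,\qquad 0<\mu\le2-(1+\xi)\zeta.$$

(a) *Under $(A_5)$, Algorithm 2 converges in norm to the minimum-norm solution.*

(b) *If $\delta_m=\gamma_m=0$ for all $m$, it converges weakly to a solution.*

*Proof.* We construct $V_m$ satisfying (17) and (18). If $\mu<2-2\zeta$, then $\mu<2/(1+\zeta)$ and (6) applies. So assume $\mu\ge2-2\zeta$.

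Let $W_m$ be the supremum of
$$\sum_{k\ge0}(X_k+\xi\zeta q_k)-K\sum_{k\ge1}\|e_k\|^2$$
over all chains that satisfy (8) and whose initial point and initial error are $v_m$ and $e_m$. Lemma 4 gives $W_m\le Kq_m$. Placing step $m-1$ of the run in front of any such chain shows that
$$W_{m-1}\ge X_{m-1}+\xi\zeta q_{m-1}-K\|e_m\|^2+W_m.$$
Thus $V_m=\|s_m-r\|^2+W_m$ satisfies (18), by Lemma 3(iii).

To prove (17), consider the chain from $(v_m,e_m)$ with all ratios equal to $2-2\zeta$ and all later errors zero. By Lemma 3(iii) and (iv), it has $Q<\infty$, and $q_m\le C(\zeta)(\|s_m-r\|^2+\|e_m\|^2)$. This gives the upper bound in (17).

For the same chain, $\|s_m-r\|^2+\sum X_k\ge0$ and $\sum X_k\ge-CQ$. Therefore
$$V_m\ge\max\{\xi\zeta Q,\ \|s_m-r\|^2-CQ\}\ge\frac{\xi\zeta}{C+\xi\zeta}\|s_m-r\|^2.$$
Lemma 5 now proves (a).

In case (b) we have $e_m=0$, so (18) gives $\sum q_m<\infty$, and hence $\sum|X_m|<\infty$. By Lemma 3(iii), $\|v_m-p\|$ converges for every solution $p$. All weak cluster points are solutions, as in the proof of Lemma 5. Opial's lemma completes the proof. □

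## 4 Application to variational inequality problem

For comparison, let
$$B(v,t)=\langle\Psi(v),t-v\rangle+\varphi(t)-\varphi(v),$$
where $\Psi$ is monotone and $2L$-Lipschitz on $\mathscr S$, and $\varphi$ is convex and lower semicontinuous. Then $(A_1)$–$(A_3)$ hold. Here the one-step analysis suffices, and it gives the usual stability bound for a rotation.

**Proposition 1.** *For such a problem, assume $(A_4)$, $(A_5)$ and that a solution exists. Then Algorithm 2 converges in norm to the minimum-norm solution whenever $0<\mu<2/(1+\zeta^2)$. It can diverge for every $\mu>2/(1+\zeta^2)$.*

*Proof.* By Lemmas 3(iv) and 5, we may assume $\mu\ge1$. We have $M_m=\langle p,c_m\rangle$ with $p=\rho(\Psi(v_m)-\Psi(t_m))$, where $\|p\|\le\zeta\|d_m\|$ and $\langle p,d_m\rangle\ge0$. Maximizing the right side of (5) over $c_m$ gives
$$X_m\le-\|a_m\|^2+\|\mu p-(\mu-1)a_m\|^2\le-\mu(2-\mu-\mu\zeta^2)\|d_m\|^2+C\|e_m\|\sqrt{q_m}.$$
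Thus (6) holds, and Lemma 5 applies.

For divergence, take $\mathscr S=\mathbb C$, $\varphi=0$, $\rho\Psi(v)=i\zeta v$, $\gamma_m=0$ and $v_1\ne0$. Then $v_{m+1}/v_m\to1-\mu\zeta^2-i\mu\zeta$. This number has modulus greater than one when $\mu>2/(1+\zeta^2)$. □

## 5 Illustrations of sharpness

In this section $\mathscr S=\mathscr H$. Algorithm 1 is run with $\rho_1=1$, $\omega_m=1$ and $\sigma_m=0$, and Algorithm 2 with $\rho=1$.

Write $d_{\mathscr K}$ for the distance to a compact convex set $\mathscr K$. We use the following exact penalty fact. If $h$ is $\Lambda$-Lipschitz, $d_{\mathscr K}(s)\le1$ and $\Pi>\Lambda+1$, then every minimizer of $h+\Pi d_{\mathscr K}+\frac12\|\cdot-s\|^2$ lies in $\mathscr K$. Indeed, projecting any other point onto $\mathscr K$ lowers the value.

**Theorem 2.** *Let $\zeta\in(0,1)$ and $2-\zeta<\mu<2$. There is a continuous, strongly monotone bifunction on a Euclidean space that satisfies $(A_1)$–$(A_4)$ with $L=\zeta/2$, has the unique solution $0$, and has the following property. For suitable $v_0=v_1$ and $\bar\varepsilon>0$, both algorithms generate a nonconstant periodic sequence $\{v_m\}$ whenever $\delta_m,\varepsilon_m\in[0,\bar\varepsilon]$ for all $m$.*

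*Proof.* The idea is to start from a slow rotation and add a small outward force, which acts only when the first argument of $B$ is near an extrapolated point.

**The orbit.** Put $\theta=1-\mu/2$. Choose $\theta<\theta_1<\theta_2<\zeta/2$, and an integer $n$ with $\theta(1+1/n)<\theta_1$. The weights
$$p_l=\frac{2(n+1-l)}{n(n+1)},\qquad 1\le l\le n,$$
sum to one. Since the Fejér kernel is nonnegative, $\sum_lp_l\cos lx\ge-1/n$ for all $x$.

Let $\mathscr H=\mathbb C^n$ with its real inner product. For a large integer $N$ and a small $\sigma\ge0$, put $\phi=2\pi/N$, $\lambda_l=\sin(l\phi)/\mu$ and $A=\operatorname{diag}(-i\lambda_l)$. For $k$ modulo $N$, define
$$\hat v_k=\Big(\frac{\sqrt{p_l}}{\lambda_l}e^{ikl\phi}\Big)_{l=1}^n,\qquad \hat t_k=\frac{\hat v_k-A\hat v_k}{1+\sigma},\qquad u_k=A\hat t_k+\frac{\hat v_{k+1}-\hat v_k}\mu.$$
The norms of these vectors do not depend on $k$. Let $\mathscr K$ be the convex hull of all the $\hat v_k$ and $\hat t_k$; it contains $0$. Put $\Lambda=\|u_k\|+\sigma$, $d_*=1/(2\sqrt{n+1})$ and
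$$H_k(y)=\langle u_k,\hat t_k-y\rangle+\sigma\|y-\hat v_{k+1}\|-\frac{\|u_k\|^2}{2\theta}.$$
The function $H_k$ is convex and $\Lambda$-Lipschitz.

First let $\sigma=0$ and $N\to\infty$. Then $\|\hat v_k-\hat t_k\|=1$ and $\|\hat t_k\|^2=\|\hat v_k\|^2+1$. Moreover, $u_k=\operatorname{diag}(\nu_l)\hat v_k$ with
$$\nu_l=\lambda_l^2-\frac{1-\cos l\phi}\mu\sim\theta\lambda_l^2.$$
Consequently $\|A\|\to0$, $\|u_k\|\to0$ and, uniformly in $j$ and $k$,
$$\langle u_k,\hat v_j\rangle=\theta\sum_lp_l\cos(l(j-k)\phi)+o(1),\qquad \langle u_k,\hat t_k-\hat v_{k+1}\rangle\sim\frac{\mu^2\|u_k\|^2}{2\theta}.$$
Since $\mu>1$, the following inequalities hold for large $N$:
$$\|\hat v_k\|<\|\hat t_k\|,\qquad \theta_2\|\hat v_k-\hat t_k\|^2>\theta_1,\qquad \|\hat t_j-\hat t_k\|>2d_*\quad(j\ne k), \tag{20}$$
$$H_k(\hat v_{k+1})>0,\qquad \max_{\mathscr K}H_k<\theta_1,\qquad H_k(\hat t_k)<-\frac{\Lambda^2}{2\theta_2}, \tag{21}$$
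$$\theta_2+\tfrac12\|A\|+4\Lambda/d_*<\zeta/2. \tag{22}$$
The separation in (20) already holds in the first coordinate. Fix such an $N$, and then fix $\sigma>0$ so small that (20)–(22) persist.

**The bifunction.** Let $U_k$ be the closed ball of radius $\varrho$ about $\hat t_k$. Take $\varrho>0$ so small that:

- the balls are more than $d_*$ apart, and contain neither $0$ nor any $\hat v_j$;
- $H_k\le-\Lambda^2/(2\theta_2)$ on $U_k$;
- $\theta_2d_{U_k}(\hat v_k)^2>\theta_1$.

Define
$$G_k=\min\{\theta_1,\theta_2d_{U_k}^2\},\qquad h_k=(H_k-\Lambda d_{\mathscr K})_+.$$
The function $h_k$ is $2\Lambda$-Lipschitz, and $h_k\le\theta_1$ by (21). Also $H_k\le\Lambda d_{U_k}-\Lambda^2/(2\theta_2)$. Hence
$$0\le h_k\le\tfrac12\theta_2d_{U_k}^2,\qquad h_k\le G_k. \tag{23}$$

The point $\hat t_k$ has maximal norm in the polytope $\mathscr K$. So there is $\kappa>0$ with $\langle\hat t_k,y-\hat t_k\rangle\le-\kappa\|y-\hat t_k\|$ on $\mathscr K$. In particular, $\hat t_k$ lies in the interior of the normal cone of $\mathscr K$ at $\hat t_k$. The function
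$$\beta_k(y)=\Big(1+\frac{\langle\hat t_k,y-\hat t_k\rangle-(\|\hat t_k\|+\kappa)d_{\mathscr K}(y)}{\kappa\varrho}\Big)_+$$
takes values in $[0,1]$, equals $1$ at $\hat t_k$, and vanishes outside $U_k$. For a large $\Pi$, put $\Phi=\Pi d_{\mathscr K}+\theta_1\sum_k\beta_k$ and
$$B(x,y)=\langle Ax,y\rangle+\Phi(y)-\Phi(x)+\sum_k\big(\beta_k(x)h_k(y)-G_k(x)\beta_k(y)\big).$$

**The hypotheses.** The bifunction is continuous, and it is monotone because $h_k\le G_k$. In $B(x,\cdot)$, the functions $\beta_k$ and $h_k$ have coefficients in $[0,1]$. Each of them becomes a maximum of two convex functions when a suitable multiple of $d_{\mathscr K}$ is added. Thus $B(x,\cdot)$ is convex for large $\Pi$. Also $B(0,\cdot)\ge0$, so $0$ is a solution.

To check $(A_2)$, let $\Sigma=\|x-y\|^2+\|y-z\|^2$. Dropping nonpositive terms, we get
$$B(x,z)-B(x,y)-B(y,z)\le\tfrac12\|A\|\Sigma+I_1+I_2,$$
where
$$I_1=\sum_k\big(G_k(x)\beta_k(y)+G_k(y)\beta_k(z)\big)\le\theta_2\Sigma,\qquad I_2=\sum_k\beta_k(x)\big(h_k(z)-h_k(y)\big).$$
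If $x$ lies in no ball, then $I_2=0$. If $\|x-y\|+\|y-z\|\ge d_*$, then $I_2\le2\Lambda\|y-z\|\le4\Lambda\Sigma/d_*$.

In the remaining case $x\in U_k$, and $y$ and $z$ lie in no other ball. Then $I_2\le h_k(z)$, and (23) gives the following.

- If $z\in U_k$, then $I_2\le0$.
- If $z\notin U_k$ and $y\in U_k$, then $I_1\le\theta_2\|x-y\|^2$ and $I_2\le\theta_2\|y-z\|^2$.
- If $y,z\notin U_k$, then $I_1=0$ and $I_2\le\frac12\theta_2\|x-z\|^2\le\theta_2\Sigma$.

By (22), $(A_2)$ holds with some $L<\zeta/2$. In particular, rule (2) keeps $\rho_m=1$.

**The iteration.** Let $x$ and $s$ be close to $\hat v_k$. For large $\Pi$, both proximal subproblems may be restricted to $\mathscr K$. There, up to a constant,
$$B(x,y)=\langle Ax,y\rangle+\sum_j(\theta_1-G_j(x))\beta_j(y).$$
The sum is nonnegative, and it vanishes at $\hat t_k$ because $G_k(x)=\theta_1$. The point $s-Ax$ is close to $\hat t_k+\sigma\hat t_k$, so its projection onto $\mathscr K$ is $\hat t_k$. Hence $J_{B(x,\cdot)}(s)=\hat t_k$.

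Similarly, up to a constant, on $\mathscr K$ we have
$$B(\hat t_k,y)\ge\langle A\hat t_k-u_k,y\rangle+\sigma\|y-\hat v_{k+1}\|,$$
with equality at $\hat v_{k+1}$ by (21). Since $\mu(A\hat t_k-u_k)=\hat v_k-\hat v_{k+1}$, it follows that $J_{\mu B(\hat t_k,\cdot)}(s')=\hat v_{k+1}$ for every $s'$ close to $\hat v_k$.

Finally, add $\epsilon\langle x,y-x\rangle$ to $B$, with $\epsilon>0$ small. This makes $B$ strongly monotone with unique solution $0$, and keeps $L\le\zeta/2$. Its only effect on the subproblems is to shift their centres by $O(\epsilon)$. Since $\|s_m-v_m\|\le\delta_m\|v_m\|+\varepsilon_m$, the start $v_0=v_1=\hat v_1$ gives $v_m=\hat v_m$ for all $m\ge1$ when $\bar\varepsilon$ is small. □

Let $\mu_*(\zeta)$ be the supremum of the numbers $\bar\mu$ such that Algorithm 2 converges in norm to the minimum-norm solution for all $\mu<\bar\mu$, on all solvable problems and for all parameters satisfying $(A_1)$–$(A_5)$. Lemmas 3(iv) and 5, together with Theorems 1 and 2, give the following.

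**Corollary 1.** *For every $\zeta\in(0,1)$,*
$$\frac2{1+\zeta}\le\mu_*(\zeta)\le2-\zeta<\frac2{1+\zeta^2},\qquad\text{and}\qquad\lim_{\zeta\to0}\frac{2-\mu_*(\zeta)}\zeta=1.$$

Rule (2) tests $(A_2)$ only at the triples $(s_m,t_m,v_{m+1})$, whereas Lemma 4 uses other triples as well. The last example shows that this difference matters.

**Proposition 2.** *Let $\zeta\in(0,1)$ and $\mu>2/(1+\zeta)$. There is a solvable problem on $\mathbb R^2$ satisfying $(A_1)$–$(A_4)$, for some $L$, on which Algorithm 1 diverges from a suitable start whenever $\sup\delta_m$ and $\sup\varepsilon_m$ are small enough.*

*Proof.* Choose $\max\{1,2/\mu\}<\lambda<1+\zeta$ and $\lambda-1<\chi<\zeta$. Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathscr K=[-1,1]^2$, $h(y)=(|y_1|+|y_2|-1)_+$ and, for a large $\Pi$,
$$B(x,y)=\langle-i\lambda x,y\rangle+\chi h(x)\big(h(y)-h(x)\big)+\Pi\big(d_{\mathscr K}(y)-d_{\mathscr K}(x)\big).$$
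This bifunction is continuous and convex in $y$, and $0$ is a solution. Conditions $(A_1)$ and $(A_2)$ follow from $B(x,y)+B(y,x)=-\chi(h(x)-h(y))^2$ and
$$B(x,z)-B(x,y)-B(y,z)=\langle-i\lambda(x-y),z-y\rangle+\chi\big(h(x)-h(y)\big)\big(h(z)-h(y)\big).$$

Let $\rho_m=1$ and $s=(1,-1)$. The first subproblem minimizes $\chi h(y)+\frac12\|y-(1+\lambda,\lambda-1)\|^2$ over $\mathscr K$. The set $\chi\,\partial h(1,0)+N_{\mathscr K}(1,0)$ contains $[\chi,\infty)\times[-\chi,\chi]$, which has $(\lambda,\lambda-1)$ in its interior. Hence $t=(1,0)$, and this remains true for all $s$ near $(1,-1)$.

The second subproblem projects $s+(0,\mu\lambda)$ onto $\mathscr K$. Since $\mu\lambda>2$, it returns $(\min\{\operatorname{Re}s,1\},1)$. The fraction in (2) is close to $\zeta/\chi>1$, so $\rho_{m+1}=1$.

The problem is invariant under multiplication by $i$. Starting from $v_0=v_1=1-i$, induction gives
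$$v_m=i^{m-1}\big(1-i(1-p_m)\big),\qquad 0\le p_m\le\sqrt2\,\sup_k\delta_k+\sup_k\varepsilon_k.$$
This sequence does not converge. □

## 6 Conclusions

Under the adaptive rule (2), the bound $2/(1+\zeta)$ of [13] cannot be raised even for monotone bifunctions. For the feasible constant-step variant, the threshold for monotone bifunctions is $2-\zeta+o(\zeta)$ as $\zeta\to0$. For every $\zeta\in(0,1)$, it is strictly below the threshold for monotone variational inequalities.

We have not determined $\mu_*(\zeta)$ exactly for a fixed $\zeta$, and we have not computed $\zeta_0(\xi)$. Theorem 1 concerns Algorithm 2, and covers Algorithm 1 only in the case described in Remark 1.
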